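\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Constructing Phylogenetic Networks of Any Level for Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2023, Warnow, Evans, and Nakhleh studied a model of linguistic character evolution with homoplasy and two-way borrowing (the WERN 2023 model). They gave a polynomial time, statistically consistent estimator of the unrooted topology of a level-1 network whose cycles have length at least six, and asked whether more complex networks, such as those of level 2, are identifiable. Here we give polynomial time, statistically consistent estimators at every level. At level $k$ it suffices that all cycles have length at least $\min\{2k+2,\,14\log_2k+36\}$, and for planar networks length 71 suffices regardless of the level. In particular, the original bound of six works at level 2. We also show that logarithmic growth in $k$ is necessary when substitution probabilities may vary between characters, and that displayed quartet trees are insufficient already at level 2, however long the cycles are.
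\end{abstract}

\section{Introduction}

Languages acquire their features both by descent and by borrowing. One way to represent such a history is to take a genetic tree and add contact edges between lineages that existed at the same time \cite{NRW}. The complexity of the resulting network is usually measured by its level, the largest number of contact edges in one 2-edge-connected component. Level 1 means that the cycles created by different contacts are disjoint. This is a severe restriction: it fails, for example, whenever one branch of the genetic tree takes part in two contacts.

Warnow, Evans, Ringe, and Nakhleh \cite{WERN} introduced a stochastic model for multi-state characters on these networks, in which the homoplastic states are known. For an extension of it, called the WERN 2023 model, Warnow, Evans, and Nakhleh \cite[Theorem 2]{WEN} proved that the unrooted topology can be estimated consistently in polynomial time if the network has level 1 and every cycle has length at least six. Their method modifies a quartet algorithm of Gambette, Berry, and Paul \cite{GBP}, and it also locates the contact edges. They posed identifiability at level 2 and above as an open problem.

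Subsequent work has mainly concerned biological networks, in which each reticulation has one direction. Warnow, Tabatabaee, and Evans \cite{WTE} reconstruct level-1 networks with cycles of length at least five from homoplasy-free characters. Brits et al.\ \cite{Brits} identify level-1 networks, up to redirecting triangles, under three models of DNA substitution. At level 2, Englander et al.\ \cite{Eng} identify triangle-free strongly tree-child networks under the Jukes--Cantor model, and Holtgrefe et al.\ \cite{Holt} determine which galled, outer-labeled planar networks are distinguished by their displayed quartets. At arbitrary level, Allman et al.\ \cite{AABR} identify a class of galled tree-child networks from quartet concordance factors. None of these results covers overlapping two-way contacts under the WERN 2023 model.

In this article, we remove the level-1 assumption from the theorem of \cite{WEN}. We give two consistent estimators, each with running time bounded by a fixed polynomial in the numbers of languages and characters. The first works whenever every cycle is incident to at least four cut edges. This includes all the networks of \cite{WEN}, as well as all level-2 networks with cycles of length at least six. The second works under a sparsity condition, which holds at level $k$ if the cycles have length at least $14\log_2k+36$. Neither method needs a galled or tree-child hypothesis, or generic numerical parameters. We also recover the contact edges and the unrooted genetic tree, in the first case assuming six cut edges per cycle.

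The key is to use a whole multi-state character rather than the quartet trees that it implies. Languages that share a non-homoplastic state occupy a connected part of the network, and no other state can pass through that part. Some states of a character can therefore block cycles while its other states reveal the structure that remains. We combine this observation with several existing ideas. Recovering the cut edges from quartets before treating each blob follows \cite{GBP,ABMR}. Reduction of cherries and chains of leaves is used in distance-based reconstruction \cite{IMM}. Dismantling a graph of large girth along long paths is known in graph theory as path degeneracy \cite{GGH,LO}.

Section \ref{sec:found} sets out the model and the basic tools, and Section \ref{sec:top} presents the two estimators. Section \ref{sec:contacts} locates the contact edges, and Section \ref{sec:limits} gives the negative results. Sections \ref{sec:practical} and \ref{sec:future} discuss practical issues and open questions. Lemmas are proved where they are stated, and theorems are proved in the appendix.

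\section{Mathematical Foundations}
\label{sec:found}

\subsection{Basic terminology}

Let $\mathcal L$ be a set of $n\ge4$ languages. A \emph{network} $N$ is obtained from a rooted binary tree on $\mathcal L$, the \emph{genetic tree}, by subdividing edges and joining the subdividing vertices in disjoint pairs by \emph{contact edges}. All other edges are \emph{tree edges}. The words parent, child, ancestor, and below refer to tree edges only.

Languages in contact are contemporaneous. That is, the vertices can be given times that increase strictly along tree edges and agree at the two ends of each contact edge. The networks of \cite{WEN} admit such times. Otherwise, contracting the contact edges would create a directed cycle, and the single contact edge of the corresponding cycle of $N$ would join a vertex to an ancestor instead of joining two bottom nodes.

A \emph{tree contained in $N$} is obtained by making one of three choices at each contact edge: the edge is deleted, or one of its two ends \emph{borrows} from the other and loses its parent edge. The times ensure that the result is a rooted spanning tree.

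The \emph{unrooted topology} $G$ is the undirected leaf-labelled graph obtained by suppressing the root. The edge formed at the root counts as the parent edge of both its ends. Cycles and distances are taken in $G$, and the \emph{girth} is the length of a shortest cycle. A \emph{blob} of a graph is a maximal 2-edge-connected subgraph with at least one edge. The network is \emph{level-$k$} if each blob has at most $k$ contact edges, or equivalently has cyclomatic number at most $k$. A \emph{port} is a vertex of a blob that is incident to a cut edge. At level 1, every vertex of every cycle is a port.

The \emph{forbidden path} of a contact edge $uv$ consists of $uv$ and the parent edges of $u$ and $v$. Since neither end is an ancestor of the other, these three edges lie on a common cycle. A subtree of $G$ is \emph{admissible} if it contains no forbidden path. We will often use that contact edges form a matching, and that each of them is the middle edge of only one forbidden path. Throughout, disjoint subgraphs are vertex-disjoint.

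\subsection{Characters and patterns}

The input consists of $M$ independent and identically distributed characters. The type and numerical parameters of each character may themselves be random. We use only two properties of the WERN 2023 model.
\begin{itemize}
\item[(M1)] Each character evolves down a tree contained in $N$. The homoplastic states are known, and every other state arises at most once.
\item[(M2)] For each contained tree and each set of its tree edges, there is positive probability that a character evolves down this tree, takes only non-homoplastic states, and changes state on exactly these edges.
\end{itemize}
Property (M2) follows for multi-state characters from the positivity assumptions used in \cite[proof of Theorem 1]{WEN}: each contained tree can occur, the root state can be non-homoplastic, and each tree edge can either preserve such a state or replace it with a new one.

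A \emph{pattern} $A_1|\cdots|A_j$ is a possibly empty family of disjoint sets, called \emph{blocks}, each of size at least two. A subgraph $H$ of $G$ \emph{displays} this pattern if it has disjoint admissible subtrees $S_1,\dots,S_j$ with $A_i\subseteq V(S_i)$. A pattern $\pi$ is a \emph{subpattern} of $\sigma$ if the blocks of $\pi$ are contained in distinct blocks of $\sigma$. A list of patterns is \emph{complete} for $H$ if the subpatterns of its members are exactly the patterns on the leaves of $H$ that $H$ displays.

The \emph{pattern of a character} has one block for each non-homoplastic state seen in at least two languages, consisting of those languages.

\begin{lemma}\label{lem:data}
With probability tending to $1$ as $M\to\infty$, the list of patterns of the input characters is complete for $G$.
\end{lemma}
\begin{proof}
By (M1), the blocks of a character span disjoint subtrees of a contained tree. These are admissible, because a borrowing vertex loses its parent edge.

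Conversely, take disjoint admissible subtrees displaying a pattern $\pi$, and restore the root. For each contact edge in a subtree, let an end whose parent edge is absent from that subtree borrow. Delete all other contact edges. This gives a contained tree that includes all the subtrees. By (M2), with positive probability a character evolves down it, takes only non-homoplastic states, and changes on exactly the edges outside the subtrees. The pattern of this character has $\pi$ as a subpattern. There are finitely many choices of $\pi$, so the result follows.
\end{proof}

The proof also shows that the displayed patterns $ab|cd$ are exactly the quartet trees of the contained trees. As in \cite{WEN}, we denote this set by $Q(N_r)$.

\subsection{Fragments and pruning}

A \emph{fragment} is a subgraph of $G$ in which every vertex has degree one or three. Its leaves need not be languages. A \emph{cherry} is a pair of leaves with a common neighbor.

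\begin{lemma}\label{lem:extend}
Let $w$ be a leaf of an admissible subtree $S$, with two neighbors $a,b$ outside $S$. Then at least one of $S+wa$ and $S+wb$ is admissible. Both are admissible if the edge of $S$ at $w$ is a tree edge.
\end{lemma}
\begin{proof}
A new forbidden path must end with the added edge, so its middle edge is the edge of $S$ at $w$. There is at most one forbidden path with this middle edge, and there is none if it is a tree edge.
\end{proof}

In particular, in a fragment that is a forest, every admissible path extends to an admissible path between two leaves.

To \emph{prune} a cherry $a,b$ of a fragment $H$ is to delete $a$ and $b$. This gives a fragment $H'$ in which their neighbor $w$ is a leaf. We update a list of patterns by renaming both $a$ and $b$ as $w$ and discarding blocks of size one.

\begin{lemma}\label{lem:prune}
Pruning turns a complete list for $H$ into a complete list for $H'$.
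\end{lemma}
\begin{proof}
A subtree for a block containing $a$ or $b$ must contain $w$. Deleting $a$ and $b$ from the subtrees therefore shows that $H'$ displays each updated pattern. Conversely, by Lemma \ref{lem:extend}, a pattern displayed by $H'$ becomes one displayed by $H$ when $w$, if present, is replaced by a suitable one of $a,b$. The latter is a subpattern of a listed pattern, so the former is a subpattern of its update.
\end{proof}

For a set $Y$ of leaves of $H$, let $\lambda_H(Y)$ be the largest number of disjoint admissible paths in $H$ from $Y$ to leaves outside $Y$. Given a complete list, $\lambda_H(Y)$ is the largest number of blocks in one listed pattern that meet both $Y$ and its complement.

\begin{lemma}\label{lem:forest}
For distinct leaves $x,y$ of a fragment $H$,
\[
\lambda_H(\{x,y\})\le\min\{2,\ d_H(x,y)-1\},
\]
with equality if $H$ is a forest. A fragment that is a tree can be reconstructed from a complete list in polynomial time.
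\end{lemma}
\begin{proof}
Adjacent leaves form a component, and paths from the two leaves of a cherry meet. This gives the inequality.

Let $H$ be a forest. If $x,y$ are in different components, extend their edges to other leaves by Lemma \ref{lem:extend}. If they are in one component and are not adjacent, start at each of them, turn off the $x$--$y$ path at the first vertex reached, and extend to a leaf. The two admissible paths obtained are disjoint when $d_H(x,y)\ge3$. This proves equality.

We can thus recognize the cherries of a tree. Prune them one at a time, using Lemma \ref{lem:prune}, until one edge remains, and then undo the prunings.
\end{proof}

\section{Constructing the unrooted network topology}
\label{sec:top}

We describe both methods for a complete list. On other inputs, they report failure if a step cannot be carried out.

\subsection{\emph{Port-Based Topology Estimator} (\emph{PBTE})}

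In this subsection, every cycle of $G$ has at least four ports.

\subsubsection{Finding the blobs}

Call a bipartition $A|A'$ of $\mathcal L$ with $|A|,|A'|\ge2$ \emph{firm} if, for all distinct $a,b\in A$ and distinct $a',b'\in A'$, the only member of $Q(N_r)$ on these four leaves is $ab|a'b'$.

\begin{lemma}\label{lem:firm}
A bipartition with at least two leaves on each side is firm if and only if it is induced by a cut edge of $G$.
\end{lemma}
\begin{proof}
If a cut edge induces $A|A'$, then the genetic tree displays $ab|a'b'$. Each of the other two quartets would need two disjoint paths through that edge.

Conversely, suppose that $A|A'$ is firm. All its quartets belong to the genetic tree, so it is a split of that tree. Name the sides so that $A$ is a clade, with least common ancestor $w$. If both sides are clades, choose $A$ so that $w$ is at least as late as the least common ancestor of $A'$.

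Suppose that the parent edge of $w$ is not a cut edge. Then some contact edge $uv$ has $u$ strictly below $w$ and $v$ not below $w$. The leaves below $u$ form a proper subset of $A$. Since $v$ is later than $w$, it is not an ancestor of $w$, and the leaves below it lie in $A'$. They form a proper subset of $A'$ by our choice of $A$.

Choose leaves $a$ below $u$ and $a'$ below $v$, and choose $b\in A$ and $b'\in A'$ below neither. The path from $a$ up to $u$, across to $v$, and down to $a'$ is admissible. It avoids the path of tree edges from $b$ to $b'$. Hence $aa'|bb'\in Q(N_r)$, a contradiction.
\end{proof}

Berry and Gascuel \cite{BG} proved the following. Given a set $Q$ with at most one quartet tree on each four leaves, the bipartitions all of whose quartets belong to $Q$ are the splits of a tree, and this tree can be computed in polynomial time. We apply their algorithm to the members of $Q(N_r)$ that are the only member on their four leaves.

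Every blob has at least four ports, so contracting the blobs of $G$ gives a tree on $\mathcal L$ with no vertex of degree two. By Lemma \ref{lem:firm}, the algorithm returns this tree. Its vertices of degree at least four are the blobs.

Fix a blob $B$ with port set $X$. Represent each port by one language on the far side of its cut edge. A pattern on $X$ is displayed by $B$ if and only if the corresponding pattern on the representatives is displayed by $G$. In one direction, intersect the subtrees with $B$. In the other, attach the paths of tree edges from the ports to their representatives. This preserves admissibility, because the forbidden path of a contact edge of $B$ lies in $B$.

A pattern on $X$ is \emph{full} if its blocks cover $X$. The full patterns displayed by $B$ can be read from a complete list: restrict each listed pattern to the representatives, and keep the full ones. Their useful property is that \emph{the subtree for a block contains no port outside that block}.

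\subsubsection{Reconstructing a blob}

Cut $B$ apart at every port, separating the two edges of $B$ there, and call the resulting components \emph{pieces}. No cycle has fewer than two ports. Each piece is therefore a fragment that is a tree, and its leaves are distinct ports.

Let $J$ be the multigraph whose vertices are the pieces, with each port giving an edge between its two pieces. A cycle of length $\ell$ in $J$ gives a cycle in $B$ with exactly $\ell$ ports. Thus $J$ has girth at least four.

\begin{lemma}\label{lem:fill}
Let $S_1,\dots,S_j$ be disjoint admissible subtrees of $B$ whose port sets $A_1,\dots,A_j$ each have size at least two. Suppose that every other port belongs to a piece disjoint from all the $S_i$. Then $A_1,\dots,A_j$ are blocks of a full pattern displayed by $B$.
\end{lemma}
\begin{proof}
Let $U$ be the union, in $B$, of the pieces disjoint from all the $S_i$. Its ports are exactly those outside the $A_i$. Let $F$ be the spanning subgraph of $U$ consisting of all its tree edges and those contact edges that have an end of degree one in $U$. Such a contact edge is neither on a cycle of $U$ nor in the middle of a path in $U$. So $F$ is a forest with admissible components.

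Each vertex meets at most one contact edge. Hence $F$ has no isolated vertex, and every vertex that is not a port has degree at least two in $F$. Every component therefore contains at least two ports. Add the port sets of these components as blocks.
\end{proof}

\begin{lemma}\label{lem:piece}
Let $W$ be a piece. A pattern on the leaves of $W$ is displayed by $W$ if and only if its blocks are all blocks of one full pattern displayed by $B$.
\end{lemma}
\begin{proof}
Take minimal subtrees of $W$ displaying the pattern. Their ports form a star in $J$ centered at $W$, and every piece that meets the subtrees is a vertex of this star. Another port with both its pieces in the star would close a cycle of length at most three in $J$. So Lemma \ref{lem:fill} applies.

Conversely, consider a block of a displayed full pattern that consists of leaves of $W$. A minimal subtree for this block is a union of paths, each joining two ports of the block within a piece. Since $J$ has no parallel edges, that piece is always $W$.
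\end{proof}

It remains to find the leaf sets of the pieces. Call $ab$ a \emph{link} if $\{a,b\}$ is a block of a displayed full pattern. The path for such a block has no inner port, so it lies in a piece. By Lemma \ref{lem:piece}, the links are exactly the pairs joined by an admissible path in a piece, and this piece is unique. In the graph on $X$ formed by the links, take the smallest equivalence relation on links that makes the three sides of each triangle equivalent.

\begin{lemma}\label{lem:links}
The equivalence classes are the sets of links of the individual pieces. The ports occurring in a class are exactly the leaves of its piece.
\end{lemma}
\begin{proof}
If the sides of a triangle belonged to three different pieces, then $J$ would have a triangle. So two belong to one piece. That piece contains all three ports, and hence also the third link.

We next prove by induction that the links of any tree fragment $W$, meaning its pairs of leaves joined by admissible paths, form one class. This is clear for a single edge. Otherwise, let $a,b$ be a cherry at $w$, and let $z$ be the third neighbor of $w$. Name the leaves so that no forbidden path with middle edge $wz$ contains $wb$.

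After renaming $w$ as $b$, the links of the pruned tree are exactly the links of $W$ that avoid $a$. By induction, these are equivalent. The pair $ab$ is a link. For every other link $ac$, the pair $bc$ is a link as well, so $a,b,c$ form a triangle. At least one such $c$ exists, by Lemma \ref{lem:extend} applied to the path $a,w,z$. Thus all links of $W$ are equivalent.

Finally, Lemma \ref{lem:extend} shows that every leaf of a piece occurs in one of its links.
\end{proof}

\subsubsection{\emph{PBTE}: the algorithm}

\begin{itemize}
\item Compute the pattern of each character, and use the quartet subpatterns to construct the tree in which the blobs are contracted.
\item For each blob, choose representatives and list the full patterns. Compute the links and their equivalence classes.
\item For each class, retain from each full pattern the blocks contained in the ports of that class. Reconstruct a piece from this list by Lemma \ref{lem:forest}.
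\item Glue the pieces at their common ports, and substitute the resulting blobs into the tree.
\end{itemize}

\begin{theorem}\label{thm:ports}
Under the WERN 2023 model, {\em PBTE} is a polynomial time, statistically consistent estimator of the unrooted topology of any network in which every cycle has at least four ports.
\end{theorem}

\subsection{\emph{Reduction-Based Topology Estimator} (\emph{RBTE})}

At high levels, even a long cycle may have no ports. Our second method handles this by removing parts of the network, which creates new leaves.

Call $N$ \emph{sparse} if every 2-edge-connected subgraph $K$ of $G$ with at least one edge contains a cycle of length at least $7b+36$, where $b$ is the number of vertices of that cycle having degree three in $K$. In this subsection $N$ is sparse. In particular, its girth is at least 36.

\subsubsection{Cutting threads}

A \emph{thread} in a fragment $H$ is a path $p_1,\dots,p_7$ together with distinct leaves $x_1,\dots,x_7$ off the path, where $x_i$ is adjacent to $p_i$. To \emph{cut} the thread is to delete $p_2,\dots,p_6$ and all the $x_i$. This gives a fragment $H'$ in which $p_1$ and $p_7$ are leaves. We update a list as follows.
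\begin{itemize}
\item Keep only the patterns in which $x_4$ belongs to a block, and delete that block from each of them.
\item Rename $x_1,x_2,x_3$ as $p_1$, rename $x_5,x_6,x_7$ as $p_7$, and discard blocks of size one.
\end{itemize}

\begin{lemma}\label{lem:cut}
Cutting a thread turns a complete list for $H$ into a complete list for $H'$.
\end{lemma}
\begin{proof}
In a retained pattern, the subtree for the deleted block contains $p_4$. The other subtrees lie in $H-\{p_4,x_4\}$, which is $H'$ with one tree attached at $p_1$ and another at $p_7$. Their intersections with $H'$ therefore display the updated pattern.

Conversely, take minimal subtrees displaying a pattern $\pi$ on the leaves of $H'$. If $p_1$ belongs to a block, extend its subtree to $x_1$ when this is admissible. When it is not, Lemma \ref{lem:extend} shows that the edge of $H'$ at $p_1$ is a contact edge and that we can extend to $p_2$. Then $p_1p_2$ is a tree edge, so we can continue to $x_2$. In the same way, extend from $p_7$ to $x_7$ or $x_6$ if needed.

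At least one of $p_3p_4$ and $p_4p_5$ is a tree edge. It gives an admissible path from $x_4$ to $x_3$ or $x_5$, disjoint from the extended subtrees. Add the ends of this path as another block. The resulting pattern is a subpattern of a listed pattern. That listed pattern is retained, and its update has $\pi$ as a subpattern.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $Z$ be a set of at most four vertices of a fragment $H$. Prunings and thread cuts reduce $H$ to a forest $F$ without deleting any vertex of $Z$ or changing its degree. If $Z$ consists of leaves, then $\lambda_H(Z)\ge\lambda_F(Z)$.
\end{lemma}
\begin{proof}
Suppose that $H$ has a cycle. Contracting its blobs gives a forest, so it has a blob $K$ with at most one incident cut edge that leads to another cycle. By sparsity, choose a cycle of $K$ of length at least $7b+36$, with $b$ vertices of degree three in $K$.

Mark a vertex of this cycle if it has degree three in $K$, if it belongs to $Z$, or if its cut edge leads to a cycle or to a vertex of $Z$. At most $b+5$ vertices are marked. The length exceeds $7(b+5)$, so there are seven consecutive unmarked vertices. Each has a pendant tree disjoint from $Z$. Prune each of these trees to a single leaf and cut the resulting thread. Repeating this process gives $F$.

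The proofs of Lemmas \ref{lem:prune} and \ref{lem:cut} show how to extend disjoint admissible paths when an operation is undone. A path that ends at a newly created leaf extends to a deleted leaf, and neither of these belongs to $Z$. This proves the inequality.
\end{proof}

\subsubsection{Recognizing cherries and threads}

Lemma \ref{lem:reduce} lets us analyze tests on an arbitrary fragment by arguing in a forest. The algorithm does not need to find that forest.

\begin{lemma}\label{lem:tests}
Let $H$ be a fragment.
\begin{itemize}
\item[(a)] For distinct leaves $x,y$, we have $\lambda_H(\{x,y\})=\min\{2,d_H(x,y)-1\}$.
\item[(b)] Suppose that all leaves of $H$ are at distance at least three from each other. A set $Y$ of four leaves satisfies $\lambda_H(Y)\le2$ if and only if their four neighbors form a path.
\item[(c)] Under the assumption in (b), distinct leaves $x_1,\dots,x_7$ are the leaves of a thread, in this order, if and only if $\lambda_H(\{x_i,x_{i+1},x_{i+2},x_{i+3}\})\le2$ for $1\le i\le4$.
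\end{itemize}
\end{lemma}
\begin{proof}
(a) Apply Lemma \ref{lem:reduce} with $Z=\{x,y\}$, and use Lemma \ref{lem:forest} and $d_F(x,y)\ge d_H(x,y)$.

(b) If the neighbors form a path, then every path from $Y$ to a leaf outside $Y$ uses one of its two ends. Hence $\lambda_H(Y)\le2$.

Conversely, suppose that $\lambda_H(Y)\le2$. Lemma \ref{lem:reduce} with $Z=Y$ gives a forest $F$ with $\lambda_F(Y)\le2$. A component of $F$ with exactly one member of $Y$ supplies one admissible path from $Y$ to a leaf outside $Y$.

In a component with at least two members, let $R$ be the minimal subtree containing them. By the distance assumption, the tree $R-Y$ has at least two vertices, and each of its leaves is adjacent to exactly one member of $Y$. The third edge at such a leaf goes out of $R$. Starting at the member of $Y$, taking this edge, and applying Lemma \ref{lem:extend} gives an admissible path to a leaf outside $Y$. The paths obtained from different leaves of $R-Y$ are disjoint.

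Since $|Y|=4$ and there cannot be three disjoint paths, all of $Y$ lies in one component and $R-Y$ is a path. Its two ends supply two paths as above. Its inner vertices are of two kinds: exactly two have their third edge going to $Y$, and the others have their third edge going out of $R$. We must exclude the second kind.

If both kinds occur, there are at least three inner vertices. We can then choose consecutive inner vertices $v_1,v_2,v_3$ such that $v_1$ and $v_2$ are of different kinds. Write $e_i$ for the third edge at $v_i$. If the path $(e_1,v_1v_2,e_2)$ is admissible, select it. Otherwise it is the forbidden path of the contact edge $v_1v_2$. In that case $v_2v_3$ is a tree edge, and both
\[
(e_2,v_2v_3,e_3)\qquad\text{and}\qquad(e_1,v_1v_2,v_2v_3,e_3)
\]
are admissible. Select the one whose end edges are at vertices of different kinds. The selected path runs from $Y$ out of $R$ and avoids the ends of $R-Y$. Extending it to a leaf gives a third disjoint path, a contradiction.

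(c) The neighbors of the leaves of $H$ induce a graph of maximum degree two. Its components are paths and cycles of length at least 36. By (b), the inequalities say that the four given sets correspond to four-vertex subpaths of this graph. This holds for a thread.

Conversely, if it holds, then successive subpaths share three vertices, so each is a shift of the previous one by one step. The subpaths are distinct, so all three shifts have the same direction. They remove the neighbors of $x_1,x_2,x_3$ and add those of $x_5,x_6,x_7$, in that order. The seven neighbors therefore form a path in the stated order.
\end{proof}

\subsubsection{\emph{RBTE}: the algorithm}

Begin with the leaf set $\mathcal L$ and the list of character patterns. Compute values of $\lambda$ from the current list. While leaves remain, perform the first applicable step below, giving a fresh name to each new leaf.
\begin{itemize}
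\item If two leaves have $\lambda=0$, record a component consisting of one edge, and remove both leaves from the leaf set and the list.
\item If two leaves have $\lambda=1$, record a cherry and prune it.
\item If seven leaves pass the test in Lemma \ref{lem:tests}(c), record a thread and cut it.
\end{itemize}
Finally, undo the recorded steps in reverse order and return the resulting graph.

\begin{theorem}\label{thm:sparse}
Under the WERN 2023 model, {\em RBTE} is a polynomial time, statistically consistent estimator of the unrooted topology of any sparse network.
\end{theorem}

Together, the two theorems give our main result in terms of level and girth.

\begin{corollary}\label{cor:main}
Under the WERN 2023 model, for each $k\ge1$ there is a statistically consistent estimator of the unrooted topology of level-$k$ networks of girth at least
\[
\min\{\,2k+2,\ \ 14\log_2k+36\,\}.
\]
Its running time is bounded by a polynomial in $n$ and $M$ that does not depend on $k$. The same conclusion holds for networks of any level whose unrooted topology is planar and has girth at least $71$.
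\end{corollary}
\begin{proof}
A 2-edge-connected subgraph $K$ of cyclomatic number $c\ge1$ has exactly $2c-2$ vertices of degree three. At level $k$, all but at most $2k-2$ vertices of a blob are therefore ports. So Theorem \ref{thm:ports} applies when the girth is at least $2k+2$.

For the other bounds we check sparsity and apply Theorem \ref{thm:sparse}. If $c=1$, then $K$ is a cycle and $b=0$. Otherwise, suppress the vertices of degree two in $K$, and let $b$ be the length of a shortest cycle of the resulting cubic multigraph. By the Moore bound, this multigraph has at least $2^{r+1}-2$ vertices if $b=2r$, and at least $3\cdot2^r-2$ if $b=2r+1$. In either case $2c-2\ge2\cdot2^{b/2}-2$, so $b\le2\log_2c\le2\log_2k$. If $G$ is planar, Euler's formula gives $b\le5$. Under the respective girth assumptions, the corresponding cycle of $K$ has length at least $7b+36$.
\end{proof}

\section{\emph{Find-Contacts}: Separating borrowing from descent}
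\label{sec:contacts}

The graph $G$ does not say which of its edges are contact edges. An edge is a contact edge exactly when it is the middle edge of an inadmissible three-edge path. Given $G$ and a complete list, {\em Find-Contacts} tests for this in one of two ways.

\paragraph{Networks with at least six ports on every cycle.}
Let $B$ be a blob with port set $X$. If $A\subseteq X$ and $|A|\le4$, then $B-(X\setminus A)$ is a forest. For each such $A$ that is a block of a displayed full pattern, compute the minimal subtree $S_A$ of this forest containing $A$, and mark all three-edge paths in $S_A$. Return the middle edges of the unmarked three-edge paths of $B$.

\paragraph{Sparse networks.}
For each edge $uv$ not incident to a leaf, reduce $G$ to a forest by Lemma \ref{lem:reduce} with $Z=\{u,v\}$. Continue pruning until the component of $uv$ has only $u$ and $v$ as inner vertices. Update the list at each step. Return $uv$ if some leaf adjacent to $u$ and some leaf adjacent to $v$ never occur in a common block.

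\begin{theorem}\label{thm:contacts}
Under the WERN 2023 model, suppose that every cycle has at least six ports, or that the network is sparse. Then {\em PBTE} or {\em RBTE}, respectively, followed by {\em Find-Contacts} consistently estimates the unrooted topology, its contact edges, and the unrooted genetic tree in polynomial time.
\end{theorem}

At level 1, the first hypothesis is exactly the cycle length hypothesis of \cite{WEN}.

\section{Limits to identifiability}
\label{sec:limits}

Consider the following homoplasy-free characters. A contained tree is chosen using fixed positive probabilities for the three choices at each contact edge. Contact edges transmit states unchanged. Each tree edge $e$ independently preserves the state with probability $s_e\in(0,1)$, and otherwise introduces a new state. For each character, the vector $(s_e)$ is drawn from a fixed distribution with finite support, independently of the tree.

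These characters satisfy (M1) and (M2). The names of the states carry no information, so an observation is just a pattern. Call two networks \emph{confounded} if some choices of these parameters give them the same distribution of patterns. No estimator can consistently distinguish two confounded networks under (M1) and (M2).

\begin{theorem}\label{thm:limits}
Let $g\ge4$. There are pairs of networks with different unrooted topologies of each of the following kinds:
\begin{itemize}
\item[(a)] two confounded networks in which every cycle has at least three ports;
\item[(b)] two level-2 networks of girth at least $g$ with the same set $Q(N_r)$;
\item[(c)] two confounded networks of girth at least $g$ and level at most $g4^g$.
\end{itemize}
\end{theorem}

Part (a) is the familiar invisibility of a triangle, and shows that the number four in Theorem \ref{thm:ports} cannot be lowered. Part (b) is an analogue, for two-way contacts, of the quartet ambiguities in \cite{Holt}. It shows that no method using only the quartet set of \cite{WEN} can give Corollary \ref{cor:main}. By part (c), any girth bound that guarantees identifiability at level $k$ under (M1) and (M2) is at least $(\frac12-o(1))\log_2k$. The least such bound is therefore $\Theta(\log k)$.

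\section{Practical considerations}
\label{sec:practical}

Like the guarantee in \cite{WEN}, our guarantees are asymptotic. The methods run in time polynomial in the size of the data, but we do not prove that polynomially many characters suffice. For example, {\em PBTE} uses characters in which every representative of a blob shares its state with another representative, and these may be rare for a large blob. Similarly, {\em RBTE} discards characters each time it cuts a thread. Its girth requirement is also too large for typical language families. We have not tested either method on data.

On the other hand, neither method estimates numerical parameters, and both use the stochastic model only through Lemma \ref{lem:data}. They remain consistent for independent characters with different distributions that satisfy (M1), provided that for each displayed pattern the probabilities of observing it as a subpattern have an infinite sum. A missing entry can be treated as a homoplastic state, and never creates a false pattern. Unrecognized homoplasy can create one, and may cause either method to fail or to return the wrong network.

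\section{Future Work}
\label{sec:future}

The exact girth threshold at level $k$ remains open: our bounds leave its leading constant between $\frac12$ and $14$. The lower bound uses variation between characters, so pattern frequencies may identify further networks when all characters share the same parameters. It would also be useful to have finite sample guarantees and methods that tolerate some false patterns. Finally, we have not addressed the location of the root. Warnow, Evans, and Nakhleh estimate it at level 1 from phonological characters, and it is natural to ask how much these characters reveal about it at higher levels.

\section*{Appendix}

Each theorem is repeated here before its proof.

\medskip\noindent{\bf Theorem \ref{thm:ports}.}
{\em Under the WERN 2023 model, {\em PBTE} is a polynomial time, statistically consistent estimator of the unrooted topology of any network in which every cycle has at least four ports.}

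\begin{proof}
By Lemma \ref{lem:data}, it suffices to prove correctness for a complete list. Its quartet subpatterns form $Q(N_r)$, so Lemma \ref{lem:firm} and the algorithm of \cite{BG} give the tree in which the blobs are contracted. For each blob, restriction to the representatives gives all displayed full patterns, and hence all links. Lemma \ref{lem:links} then gives the leaf set of each piece.

By Lemma \ref{lem:piece}, the list formed for a piece is complete for that piece, and Lemma \ref{lem:forest} reconstructs it. Every port is labelled by its cut edge. Gluing the pieces and substituting the blobs therefore returns $G$.

There are $O(n)$ blobs and ports in total, and no list has more than $M$ patterns. Each step takes polynomial time in $n$ and $M$.
\end{proof}

\noindent{\bf Theorem \ref{thm:sparse}.}
{\em Under the WERN 2023 model, {\em RBTE} is a polynomial time, statistically consistent estimator of the unrooted topology of any sparse network.}

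\begin{proof}
By Lemma \ref{lem:data}, we may start with a complete list for $G$. Suppose inductively that the current list is complete for the fragment $H$ obtained by applying the recorded steps to $G$.

By Lemma \ref{lem:tests}(a), the first two tests recognize exactly the one-edge components and the cherries of $H$. If neither occurs, all leaves are at distance at least three, and the third test recognizes exactly the threads by Lemma \ref{lem:tests}(c). Removing a one-edge component preserves completeness. So do the other two steps, by Lemmas \ref{lem:prune} and \ref{lem:cut}.

Some step applies whenever $H$ is nonempty. Indeed, a forest has a one-edge component or a cherry, and a fragment with a cycle admits a pruning or a thread cut by Lemma \ref{lem:reduce}. The algorithm therefore reaches the empty graph, and undoing the steps gives $G$.

Each step decreases the number of leaves, so there are at most $n$ steps. The list never grows, and the tests involve at most seven leaves at a time. The running time is thus polynomial.
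\end{proof}

\noindent{\bf Theorem \ref{thm:contacts}.}
{\em Under the WERN 2023 model, suppose that every cycle has at least six ports, or that the network is sparse. Then {\em PBTE} or {\em RBTE}, respectively, followed by {\em Find-Contacts} consistently estimates the unrooted topology, its contact edges, and the unrooted genetic tree in polynomial time.}

\begin{proof}
We may assume that the list is complete and that $G$ has been recovered.

Suppose first that every cycle has at least six ports. If $A$ is a block of a displayed full pattern and $|A|\le4$, its subtree lies in the forest $B-(X\setminus A)$ and so contains $S_A$. Every marked path is therefore admissible.

Conversely, let $P$ be an admissible three-edge path in $B$. At each end that is not a port, use Lemma \ref{lem:extend} to extend $P$ until a port is reached. The growing path has at most four ports, so no edge can close it into a cycle, and the lemma applies at each stage. We obtain an admissible path $S\supseteq P$ whose ends are ports and whose port set $A$ has size at most four.

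The members of $A$ are the edges of a connected subgraph of $J$, and every piece meeting $S$ is a vertex of that subgraph. Another port with both its pieces meeting $S$ would close a cycle of length at most five in $J$, which is impossible. By Lemma \ref{lem:fill}, $A$ is a block of a displayed full pattern. Since $S_A=S$, the path $P$ is marked. The unmarked paths are thus exactly the forbidden paths in $B$.

Suppose next that $N$ is sparse. Since $G$ is known, the operations in Lemma \ref{lem:reduce} can be found in polynomial time by searching for seven consecutive vertices on a cycle that have pendant trees and, together with these trees, avoid $Z$. All updates preserve completeness. In the final component, the four three-edge paths with middle edge $uv$ join leaves, and each is the only path between its ends. Such a path is admissible exactly when its ends occur in a common block of the list. The test is therefore correct.

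In both cases, we obtain the contact edges in polynomial time. Deleting them and suppressing vertices of degree two gives the unrooted genetic tree.
\end{proof}

\noindent{\bf Theorem \ref{thm:limits}.}
{\em Let $g\ge4$. There are pairs of networks with different unrooted topologies of each of the following kinds: (a) two confounded networks in which every cycle has at least three ports; (b) two level-2 networks of girth at least $g$ with the same set $Q(N_r)$; (c) two confounded networks of girth at least $g$ and level at most $g4^g$.}

\begin{proof}
(a) Take a tree, and form a second network by adding a contact edge between the pendant edges of two sister leaves. Its only cycle is a triangle with three ports. Each of its three contained trees has the original topology, so its distribution of patterns is a finite mixture of distributions on the original tree.

\smallskip
(b) Take the caterpillar with leaves in the order
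\[
o,\ x,\ y,\ c_1,\dots,c_g,\ x',\ d_1,\dots,d_g,\ y',\ z,
\]
rooted on the pendant edge of $o$. Form $N$ by adding a contact edge between the pendant edges of $x$ and $x'$, and another between those of $y$ and $y'$. Form $N'$ in the same way after exchanging the positions of $x$ and $y$ in the caterpillar.

Both networks have level 2. Every cycle passes through the neighbors of all the $c_i$ or of all the $d_i$, so both have girth at least $g$. Their topologies differ, since the distance from $o$ to $x$ is three in $N$ and four in $N'$.

Let $p_x,p_y$ be the spine vertices carrying the branches of $x,y$. For the same choices at the two contact edges, the trees contained in $N$ and $N'$ have the same splits, except possibly the split of $p_xp_y$. In $N$, one side of this split is $\{o\}\cup D$, where $D\subseteq\{x,x'\}$ depends only on the choice at the contact between $x$ and $x'$. In $N'$, keep that choice and let the branch of $y$ borrow from that of $y'$. The spine edge just below $p_x$ then induces the same split. Exchanging the roles of $x$ and $y$ gives the converse. Thus the contained trees of the two networks have the same splits in total, and hence the same quartets.

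\smallskip
(c) We use a greedy construction in the manner of Erd\H{o}s and Sachs \cite{ES}, followed by a convexity argument of the kind used for tree mixtures in \cite{SV}.

\emph{The networks.} Start with any genetic tree on $m=2^g+1$ leaves. To \emph{join} leaves $i$ and $j$, connect them by a contact edge, later than all existing inner vertices, and move their labels to new leaves directly below them. We join only leaves at distance at least $g$, so the girth is always at least $g$.

At most $2^{g-1}$ vertices are within distance $g-1$ of a leaf. Hence, for any $i,j$, some leaf $h$ is at distance at least $g$ from both. If $d(i,j)<g$, joining $i$ and $h$ increases $d(i,j)$ by one. We can therefore join any prescribed pair after at most $g-2$ preparatory joins. Do this for every pair in turn to obtain $N$, and make one further join to obtain $N'$. These networks have different numbers of vertices, and each has at most $(g-1)\binom m2+1\le g4^g$ contact edges.

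\emph{Every pattern is displayed by $N$.} The \emph{branch} of a leaf consists of that leaf and the contact vertices on its original pendant edge. Fix one contact edge between each pair of branches. Given a pattern $\pi$, choose a center $c$ in each block $A$. For each $a\in A\setminus\{c\}$, take the path that goes up the branch of $a$, crosses the fixed contact edge, and goes down the branch of $c$. Let $T_A$ be the union of these paths. The $T_A$ are disjoint admissible trees. Write $E_\pi$ for the set of their tree edges.

\emph{The distributions on $N$ have full dimension.} Fix the borrowing probabilities, and let $P(\tau)>0$ be the probability of a contained tree $\tau$. Let $\sigma(\tau,E)$ be the pattern produced on $\tau$ when its tree edges preserve the state if they are in $E$ and change it otherwise.

Suppose that a nonzero function $f$ on patterns has mean zero for every vector $(s_e)$. Letting each $s_e$ tend to $0$ or $1$ gives $\sum_\tau P(\tau)f(\sigma(\tau,E))=0$ for every $E$. Among patterns with $f(\pi)\ne0$, choose $\pi$ with the fewest pairs of leaves in a common block. Then
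\begin{equation}\label{eq:alt}
\sum_\tau P(\tau)\sum_{E\subseteq E_\pi}(-1)^{|E_\pi\setminus E|}f(\sigma(\tau,E))=0.
\end{equation}
The inner sum vanishes if there is an edge of $E_\pi$ whose membership in $E$ never affects the pattern. This happens when $\tau$ omits an edge of $E_\pi$. It also happens when $\tau$ omits a contact edge of some $T_A$. To see this, let $u$ be the end of that edge off the center's branch. The parent edge of $u$ is outside $E_\pi$, so $u$ can share its state only through its child edge. That child edge belongs to $E_\pi$ and does not affect the pattern.

The remaining trees $\tau$ contain every $T_A$, and at least one such tree exists. Each vertex of $T_A$ has its parent edge or its contact edge in $T_A$. So on any other contact edge used by $\tau$, the borrowing vertex is outside all the $T_A$. Its child edge is outside $E_\pi$, and this borrowing does not affect the pattern.

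For these trees it follows that $\sigma(\tau,E_\pi)=\pi$. Moreover, every edge of $T_A$ separates two members of $A$, so $\sigma(\tau,E)$ has strictly fewer pairs in a common block when $E\subsetneq E_\pi$. By the choice of $\pi$, the inner sum equals $f(\pi)$. The left side of \eqref{eq:alt} is then a positive multiple of $f(\pi)$, a contradiction.

\emph{Conclusion.} The distributions attainable on $N$ thus span the space of all functions on patterns. Since finite mixtures are allowed, they form a convex set. This set has an interior point $\mu$ relative to the hyperplane of total mass one.

Use on $N'$ the parameters that give $\mu$ on $N$. Give the additional contact edge borrowing probability $\varepsilon$ in each direction, and give the two new pendant edges $s_e=1-\varepsilon$. As $\varepsilon\to0$, the resulting distribution tends to $\mu$. For sufficiently small $\varepsilon>0$ it is therefore also attainable on $N$, and the two networks are confounded.
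\end{proof}

\end{document}
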